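\documentclass{article}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\cw}{{\mathcal W}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\bx}{{\mathbf x}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Approximation Error of Random Codes and Random Trees:\\ Tight Bounds with Implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

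\begin{document}
\maketitle

\begin{abstract}
We study the approximation error of Error Correcting Output Codes (ECOC) and of tree-based classifiers, for $k$ classes and halfspaces over $\reals^d$, where $2\le d\le k$. Daniely, Sabato and Shalev-Shwartz proved that short random codes and randomly labeled balanced trees have error at least about $1/2$ when $d\ll k$, and left the case of long codes open. We show that the critical length of a random code is $\Theta(k\ln(d)/d)$. Well below this length, the approximation error is close to $1$ for every distribution with balanced labels. Above it, there is a fixed balanced distribution on which the error is close to $0$, and for $d\ge3$ is likely to be exactly $0$. This holds even though, for $d\ll k$, no halfspace does much better than a coin on a typical column of the code. For randomly labeled balanced trees we show that the smallest possible approximation error is $1-\Theta(\sqrt{d/k})$. The negative results hold for every binary class of VC dimension $d+1$. The positive result for codes uses discrepancy theory to make each column serve on all scales of the problem at once.
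\end{abstract}

\section{Introduction}

A common way to predict one of $k$ labels is to combine binary classifiers. In ECOC \citep{DietterichBa95,AllweinScSi00}, each label receives a codeword of length $l$, and the prediction is the label whose codeword best matches the outputs of $l$ binary classifiers. In a tree-based classifier (TC), binary classifiers route the instance to a labeled leaf. When nothing is known about the labels, the codewords, or the positions of the labels in the tree, are often drawn at random.

\citet{DanielySaSh12} showed that this randomness is costly when the binary class has VC dimension $d\ll k$. For every distribution with balanced labels, the approximation error is likely to be at least about $1/2$, both for balanced trees and for codes with $dl\log(dl)\ll k$ (their Corollaries 3.9 and 3.10). For codes of length $\Omega(k)$ they obtained no bound. They observed that each binary problem is still nearly hopeless, and took this as an indication that such codes fail as well.

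In this paper we determine how large the error is, and at which length random codes stop failing. We call one minus the approximation error the \emph{accuracy} of a class. Our findings are listed below and in Table~\ref{tab:summary}, and are stated formally in Section~\ref{sec:main}.
\begin{itemize}
\item Random codes are governed by the single parameter $\rho=dl/(k\ln d)$. As $\rho\to0$, the accuracy tends to $0$ on every balanced distribution. As $\rho\to\infty$, it tends to $1$ on a balanced distribution that is fixed before the code is drawn. There is no logarithmic gap between the two statements, for any $2\le d\le k$.
\item Consequently, the negative result does not extend to long codes. For $3\le d\ll k$, a random code of length $O(k)$ can have zero approximation error while its binary problems have error close to $1/2$.
\item Any code whose rows are matched to the labels at random has accuracy $O(dl/k)$, and this is attained.
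\item A randomly labeled balanced tree has accuracy $O(\sqrt{d/k})$. This is attained whenever the classes are single points in general position.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
& \textbf{\citet{DanielySaSh12,DanielySaBeSh15}} & \textbf{This paper}\\
\hline
Random code always fails if & $dl\log(dl)\ll k$ & $dl\ll k\ln d$\\
Random code can succeed if & -- & $dl\ge Ck\ln d$\\
Any randomly labeled code fails if & $dl\log(dl)\ll k$ & $dl\ll k$ (tight)\\
Error of a randomly labeled balanced tree & at least about $1/2$ & $1-O(\sqrt{d/k})$ (tight)\\
\hline
\end{tabular}
\caption{Approximation error on distributions with balanced labels.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The closest later result is Theorem 4.15 in the arXiv version of \citet{DanielySaBeSh15}. It shows that a randomly relabeled class has error close to $1$ once its graph dimension is a small enough multiple of $k$. The passage from $1/2$ to $1$ for codes with $dl\log(dl)\ll k$ is therefore due to them. Over halfspaces, trees and random codes with $dl\gg k$ have graph dimension at least of order $k$ \citep{DanielySaSh12}, and fall outside that condition.

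\citet{Papageorgiou26} study random codes for Gaussian class centers, discarding each column that is not linearly separable. They show that this scheme is feasible only if $d$ is linear in $k$. In our setting all columns are kept, and the binary classifiers may err on them. \citet{Evron23} show empirically that the matching of codewords to labels has a large effect on performance.

Several of our tools are borrowed. The bounds for trees follow the classical first-moment and diagonal-block estimates for the longest increasing subsequence of a random permutation \citep[see][]{Hammersley72}. Our rounding lemma is a routine variant of the theorem of \citet{Spencer85}, which we derive from \citet{LovettMe15}. Our steering lemma combines it with the concentration and net argument of \citet{Milman71}. Correcting row sums in stages, with unexposed random entries, is reminiscent of the work of \citet{KimRo98} on the binary perceptron. There each stage consumes new columns, whereas here all stages must share the same ones.

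\section{Definitions and Preliminaries}

Throughout, $2\le d\le k$. The class $\ch\subseteq\{\pm1\}^\cx$ is any class of VC dimension at most $d+1$, and $\cw$ is the class of affine halfspaces over $\reals^d$. The letters $C,c$ denote positive universal constants, which may change from line to line.

\paragraph{Error Correcting Output Codes (ECOC):} A code consists of a matrix $M\in\reals^{k\times l}$ and a bijection $\lambda:[k]\to[k]$ from rows to labels. Its class $\ch_M$ contains the predictors
\[
x\mapsto\lambda\Big(\argmax_{i\in[k]}\sum_{j=1}^l M_{ij}h_j(x)\Big),\qquad h_1,\ldots,h_l\in\ch,
\]
where ties go to the first row. In a \emph{random code}, the entries of $M$ are independent uniform signs, and $\lambda$ is uniform and independent of $M$.

\paragraph{Tree-based classifiers (TC):} Let $T$ be a full binary tree and let $\lambda$ be a bijection from its leaves to $[k]$. A predictor in $\ch_T$ places a member of $\ch$ at each internal node, follows their outputs down from the root, and returns the label of the leaf it reaches. We call $T$ \emph{balanced} if every node other than the root has at most $2/3$ as many leaves under it as its parent has.

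\medskip
For a distribution $\cd$ over $\cx\times[k]$ and a class $\cg\subseteq[k]^\cx$, write
\[
\Err^*_\cd(\cg)=\inf_{h\in\cg}\Pr_{(x,y)\sim\cd}[h(x)\ne y],\qquad \Acc_\cd(\cg)=1-\Err^*_\cd(\cg).
\]

\begin{definition}
A distribution is \emph{balanced} if each label has probability at most $10/k$. A \emph{point distribution} is the uniform distribution over $(x_1,1),\ldots,(x_k,k)$, for distinct $x_1,\ldots,x_k\in\reals^d$.
\end{definition}

The balance condition is the one used by \citet{DanielySaSh12}. Every point distribution satisfies it.

\section{Main Results}\label{sec:main}

Section~\ref{sec:codes} treats codes and Section~\ref{sec:trees} treats trees. In every statement the distribution is fixed first, and probabilities and expectations refer to the random code or labeling.

\subsection{Codes}\label{sec:codes}

Our main theorem locates the critical length of a random code up to a universal constant.

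\begin{theorem}\label{thm:random}
Let $(M,\lambda)$ be a random code of length $l$, and let $\rho=\frac{dl}{k\ln d}$.
\begin{enumerate}
\item If $\rho\le1$, then $\E\Acc_\cd(\ch_M)\le C\rho\ln(e/\rho)$ for every balanced $\cd$.
\item There is a point distribution $\cd$, depending only on $d$ and $k$, such that whenever $\rho\ge C$,
\[
\E\Err^*_\cd(\cw_M)\le e^{-cdl/k}.
\]
If in addition $d\ge3$, then $\Err^*_\cd(\cw_M)=0$ with probability at least $1-e^{-cdl/k}$.
\item If $\rho\le1$ and $l\ge C\ln k$, then $\E\Acc_\cd(\cw_M)\ge c\rho/\ln(e/\rho)$ for some point distribution $\cd$.
\end{enumerate}
\end{theorem}

The third part shows that the rate in the first is optimal up to logarithms of $\rho$ alone. To put the second part in context, note that on any point distribution, the binary problem defined by one column has expected approximation error at least $1/2-C\sqrt{d/k}$ (by fact (F2) in the appendix). The code succeeds nevertheless.

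If only the labeling is random, the factor $\ln d$ disappears.

\begin{theorem}\label{thm:any}
Fix $M\in\reals^{k\times l}$, a balanced $\cd$ and $\delta\in(0,1)$, and let $\lambda$ be uniform. With probability at least $1-\delta$,
\[
\Acc_\cd(\ch_M)\le C\,\frac{dl+\ln(1/\delta)}{k}.
\]
Conversely, if $l\ge d$, there are $M\in\{\pm1\}^{k\times l}$ and a point distribution $\cd$ such that $\Acc_\cd(\cw_M)\ge\min\{1,\frac{dl}{9k}\}$ for every $\lambda$.
\end{theorem}

\subsection{Trees}\label{sec:trees}

The bound of $1/2$ for trees counts only mistakes at the root. The next theorem accounts for the lower levels as well.

\begin{theorem}\label{thm:tree}
Fix a balanced tree $T$, a balanced $\cd$ and $\delta\in(0,1)$, and let $\lambda$ be uniform. With probability at least $1-\delta$,
\[
\Acc_\cd(\ch_T)\le C\left(\sqrt{\frac dk}+\frac{\ln(1/\delta)}k\right).
\]
For an arbitrary tree of depth at most $D$, where $D\ge2$, the same holds with $dD\ln D$ in place of $d$. Conversely, if $T$ is balanced and $\cd$ is a point distribution whose points are in general position, then $\E\Acc_\cd(\cw_T)\ge c\sqrt{d/k}$.
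\end{theorem}

\section{Proof Techniques}

Complete proofs appear in the appendix. Here we outline them.

For the negative results, convexity lets us replace each class by one random representative. We then bound the number of representatives that a single predictor can label correctly. For arbitrary codes and for trees this is a counting argument. In a tree we count only the routes taken through the nodes with more than about $\sqrt{dk}$ leaves. The extra factor $\ln d$ for random codes has a different source. Whatever the binary classifiers output, some row scores at least about $\sqrt{l\ln(k/l)}$. On the other hand, a VC class can give the correct rows an average score of only about $l\sqrt{d/k}$. The two quantities meet at $l\approx k\ln(d)/d$.

For the positive result, we split the labels into about $d$ groups of size $n\approx k/d$, on which halfspaces act independently. We arrange each group in a tree of degree four, and assign to each column a threshold function whose location is chosen one digit at a time, going down the tree. Spending new columns on each level would cost a factor $\log n$. Instead, each column takes part in all levels. Sending its threshold to the first or to the last child of a node gives us a free sign on the two middle children. We use these signs to equalize the scores of the labels that are still candidates, and to lower the scores of those just eliminated. The sign is chosen without reading the column in the rows of the child to which it is sent, so those entries remain random for the next level. Discrepancy bounds control the effect on all other rows.

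\section{Implications}

Random reductions cannot provide prediction time much below $k$. On a balanced distribution, constant accuracy requires $dl=\Omega(k\ln d)$ for a random code, and $dD\ln D=\Omega(k)$ for a randomly labeled tree of depth $D$. Here $dl$ and $dD$ are the costs of evaluating the halfspaces directly. For $d\le\sqrt k$, Theorems~\ref{thm:random} and~\ref{thm:any} also show that, in the best case for each, a random code must be longer than a sparse designed code by a factor of order $\ln d$.

In the other direction, the errors of the individual binary problems do not determine the approximation error of a code. An analysis through the average binary error can be vacuous for a class that contains a perfect predictor.

The positive part of Theorem~\ref{thm:random} concerns the hypothesis class, so the halfspaces are chosen jointly. It is proved for a particular distribution, which is what tightness of the negative part requires. We make no claim about other distributions, or about training each column separately. Both are natural questions for further study.

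\appendix
\section{Proofs}

\subsection{Notation and Standard Facts}

We write $\sigma_1,\sigma_2,\ldots$ for independent uniform signs, and assume as usual that the suprema over $\ch$ are measurable. We use the following facts.
\begin{description}
\item[(F1)] Sauer's lemma: the number of patterns of $\ch$ on $m$ points is at most $\sum_{t\le d+1}\binom mt$. This is at most $(m+1)^{d+1}$, and at most $\eta^{-(d+1)}e^{\eta m}$ for every $\eta\in(0,1]$.
\item[(F2)] For any $x_1,\ldots,x_m$, we have $\E\sup_{h\in\ch}\sum_i\sigma_ih(x_i)\le C\sqrt{dm}$ \citep[Section 8.3]{Vershynin18}.
\item[(F3)] The binomial lower tail bound: $\Pr[\sum_{j\le l}\sigma_j\ge t\sqrt l]\ge ce^{-Ct^2}$ for $0\le t\le\sqrt l/2$.
\item[(F4)] Let $y\in[-1,1]^m$, and let finitely many $b_r\in\reals^m$ and $a_r\ge0$ satisfy $\sum_re^{-a_r^2/16}\le m/16$. Then some $y'\in[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle b_r,y'-y\rangle|\le a_r\|b_r\|_2$ for all $r$. This is Theorem 4 in the arXiv version of \citet{LovettMe15}, with its approximation parameter sent to $0$ by compactness.
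\item[(F5)] Urysohn's inequality: if $Q\subset\reals^N$ is a convex body and $\gamma$ is a standard Gaussian vector, then $\E\max_{y\in Q}\langle y,\gamma\rangle\ge cN\vol(Q)^{1/N}$ \citep[Chapter 1]{Pisier89}.
\item[(F6)] If $F$ is a convex $L$-Lipschitz function of independent $[-1,1]$-valued variables, then $\Pr[|F-\E F|>t]\le Ce^{-ct^2/L^2}$ \citep{Talagrand95}.
\end{description}

\subsection{One point per class}

For a class $\cg\subseteq[k]^\cx$ and $\bx=(x_1,\ldots,x_k)\in\cx^k$, let
\[
Z=Z(\cg,\bx)=\max_{h\in\cg}|\{i:h(x_i)=i\}|.
\]

\begin{lemma}\label{lem:points}
Let $\cg$ be a random class and let $\cd$ be balanced. Then $\E\Acc_\cd(\cg)\le\frac{10}k\sup_\bx\E Z$. Suppose further that $m_0\ge1$, and that $\Pr[Z\ge m]\le e^{-m}$ for all $\bx$ and all integers $m\ge m_0$. Then with probability at least $1-\delta$,
\[
\Acc_\cd(\cg)\le\tfrac{10}k\big(m_0+2\ln(3/\delta)\big).
\]
\end{lemma}
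\begin{proof}
Independently of $\cg$, draw $x_i$ from the conditional distribution of $x$ given $y=i$ (arbitrarily if this label has probability $0$). Then
\[
\Acc_\cd(\cg)\le\frac{10}k\sup_{h\in\cg}\E_\bx|\{i:h(x_i)=i\}|\le\frac{10}k\,\E_\bx Z,
\]
which gives the first claim. The tail assumption gives $\E e^{Z/2}\le e^{m_0/2}+\sum_{m\ge1}e^{-m/2}\le3e^{m_0/2}$. By Jensen's inequality, $\E\exp(k\Acc_\cd(\cg)/20)\le3e^{m_0/2}$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\cg\subseteq[k]^\cx$ and a partition of $[k]$ into parts of size at most $s$, and let $\pi(i)$ be the part containing $i$. Suppose that $\pi\circ\cg$ has at most $P$ patterns on any $m$ points. If $\lambda$ is a uniform permutation, then $\Pr[Z(\lambda\circ\cg,\bx)\ge m]\le P\,(es/m)^m$ for every $\bx$.
\end{lemma}
\begin{proof}
We may assume $m\le k$. Fix a set $I$ of $m$ labels and a pattern on $(x_i)_{i\in I}$. The probability that $\lambda^{-1}(i)$ lies in the prescribed part for all $i\in I$ is at most $s^m(k-m)!/k!$. A union bound over $I$ and the pattern gives $Ps^m/m!\le P(es/m)^m$.
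\end{proof}

\subsection{Trees}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $k_v$ be the number of leaves under a node $v$. Given $s\in[1,k]$, call $v$ \emph{heavy} if $k_v>s$. The maximal subtrees whose roots are not heavy partition the leaves into parts of size at most $s$.

Give each heavy node a weight $\eta_v\in(0,1]$, and let $w$ be the largest total weight on a path from the root. The number of ways to route $m$ given points to the parts is at most
\begin{equation}\label{eq:routes}
e^{wm}\prod_{v\text{ heavy}}\eta_v^{-(d+1)}.
\end{equation}
This follows by induction on the tree. Indeed, by (F1) a heavy root $r$ splits the points in at most $\eta_r^{-(d+1)}e^{\eta_rm}$ ways. In each split, the two subtrees receive $m$ points in total, and their path weights are at most $w-\eta_r$.

If $T$ is balanced, take $\eta_v=s/k_v$. Then $w\le\sum_{t\ge0}(2/3)^t=3$. The nodes with $(3/2)^t<k_v/s\le(3/2)^{t+1}$ have disjoint sets of leaves, so there are at most $(2/3)^tk/s$ of them. Hence $\sum_v\ln(1/\eta_v)\le Ck/s$, and \eqref{eq:routes} is at most $\exp(3m+Cdk/s)$. If $T$ has depth at most $D$, take $\eta_v=1/D$. There are at most $Dk/s$ heavy nodes, so \eqref{eq:routes} is at most $\exp(m+CdkD\ln(D)/s)$.

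For $e^6\le m\le k$, apply Lemma~\ref{lem:count} with $s=m/e^6$. In the balanced case,
\[
\Pr[Z\ge m]\le\exp(-2m+Cdk/m),
\]
which is at most $e^{-m}$ once $m\ge\sqrt{Cdk}$. The other case is the same, with $dD\ln D$ in place of $d$. Lemma~\ref{lem:points} gives both upper bounds.

For the converse, take $s=\sqrt{dk}$. The parts, listed from left to right, have sizes $k_1,k_2,\ldots\in(s/3,s]$, and there are at least $k/s$ of them. Sort the points along a generic direction, and cut them into consecutive slabs of sizes $k_1,k_2,\ldots$. Halfspaces at the heavy nodes can route slab $b$ to part $b$, for all $b$ simultaneously. Let $U_b$ count the points of slab $b$ whose labels lie in part $b$. Any $d$ of the points are shattered by $\cw$, so the nodes inside part $b$ can route $\min\{U_b,d\}$ points to their correct leaves.

The variable $U_b$ is hypergeometric, with mean $\mu=k_b^2/k\ge d/9$ and $\E U_b^2\le\mu^2+\mu\le6\mu^2$. By the Paley--Zygmund inequality, $U_b\ge d/18$ with probability at least $1/24$. So the expected accuracy is at least $\frac1k\cdot\frac ks\cdot\frac d{432}=\frac1{432}\sqrt{d/k}$.
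\end{proof}

\subsection{Short codes}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Apply Lemma~\ref{lem:count} with singleton parts and $P=(m+1)^{(d+1)l}$. For $m\ge\max\{100,2(d+1)l\}$ it gives $\Pr[Z\ge m]\le(e\sqrt{m+1}/m)^m\le e^{-m}$. The upper bound follows from Lemma~\ref{lem:points}.

For the converse, take a simple $\lfloor d/2\rfloor$-regular bipartite graph on $2\lfloor l/2\rfloor$ of the columns. It has at least $dl/9$ edges. Choose $m=\min\{k,\lceil dl/9\rceil\}$ of them. Each chosen edge gives a row that is $+1$ exactly at its two endpoints. All remaining rows are identically $-1$. Let $x_i=(i,i^2,\ldots,i^d)$.

For any $\lambda$, the set $I_j$ of labels whose row is $+1$ in column $j$ has size at most $d/2$. So $\sign(\frac12-\prod_{a\in I_j}(i-a)^2)$ is a halfspace as a function of $x_i$, and it is positive exactly for $i\in I_j$. These halfspaces reproduce the codeword of every point. The $m$ labels whose rows come from edges are therefore decoded correctly.
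\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, part 1]
By Lemma~\ref{lem:points}, it suffices to fix $\bx$ and show that $\E Z\le Ck\rho\ln(e/\rho)$. Let $a\le1/2$ be a small constant and $d_0\ge16$ a large one, both chosen below.

Suppose that $d\le d_0$ or $\rho\le d^{-a}$. Then $\ln d\le C\ln(e/\rho)$. The previous proof, conditioned on $M$, gives $\E Z\le Cdl=Ck\rho\ln d$, as required.

We may thus assume that $d>d_0$ and $\rho>d^{-a}\ge k^{-1/2}$. If $2^l\le\sqrt k$, then $Z\le2^l\le\rho k$. So assume also that $2^l>\sqrt k$. Since $k/l\ge d/\ln d\ge\sqrt d$, the number $L=\ln(k/l)$ satisfies $\frac12\ln d\le L\le2l$. Condition on $\lambda$, and index the rows $M_i$ by their labels.

By (F3), there is a universal $\alpha>0$ such that, for $d_0$ large enough, every $u\in\{\pm1\}^l$ satisfies $\Pr[\langle M_i,u\rangle\ge\alpha\sqrt{lL}]\ge e^{-L/2}$. The rows are independent and $l\le k/4$. Hence, except with probability $2^le^{-\sqrt{kl}}\le e^{-\sqrt{kl}/2}\le2\rho$,
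\begin{equation}\label{eq:competitor}
\max_i\langle M_i,u\rangle\ge\alpha\sqrt{lL}\qquad\text{for all }u\in\{\pm1\}^l.
\end{equation}

Let $m=\lceil B\rho k\rceil$ for a constant $B\ge e$. We may assume $m\le k$, as otherwise $Z\le B\rho k$ trivially. For a set $I$ of $m$ labels, put
\[
F_I=\sum_{j=1}^l\sup_{h\in\ch}\sum_{i\in I}M_{ij}h(x_i).
\]
By (F2), $\E F_I\le Cl\sqrt{dm}$. Changing one of the $lm$ relevant entries changes $F_I$ by at most $2$. By McDiarmid's inequality and a union bound over at most $(ek/m)^m$ sets, except with probability $(ek/m)^{-m}\le1/k$,
\begin{equation}\label{eq:signal}
F_I\le Cl\sqrt{dm}+2m\sqrt{l\ln(ek/m)}\qquad\text{for all }I.
\end{equation}

Suppose that \eqref{eq:competitor} and \eqref{eq:signal} hold, and that some predictor is correct on $(x_i)_{i\in I}$ with $|I|=m$. Row $i$ has the top score at $x_i$ for each $i\in I$, so $F_I\ge\alpha m\sqrt{lL}$. Dividing by $m\sqrt l$ gives
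\[
\alpha\sqrt{\tfrac12\ln d}\le C\sqrt{dl/m}+2\sqrt{\ln(ek/m)}\le\big(C/\sqrt B+2\sqrt a\big)\sqrt{\ln d}.
\]
This is false when $B$ is large and $a$ is small. Hence $\E Z\le B\rho k+k(2\rho+1/k)\le C\rho k$.
\end{proof}

\subsection{Two lemmas on choosing signs}

Write $\omega_N(r)=\sqrt{N\ln(2+r/N)}$.

\begin{lemma}[Rounding]\label{lem:round}
There is a constant $K$ with the following property. For every finite list $b_1,b_2,\ldots\in[-1,1]^N$ and every $y\in[-1,1]^N$, some $\epsilon\in\{\pm1\}^N$ satisfies $|\langle b_r,\epsilon-y\rangle|\le K\omega_N(r)$ for all $r$.
\end{lemma}
\begin{proof}
Suppose that $m$ coordinates of the current vector are not signs. Apply (F4) to these coordinates, with $a_r^2=32\ln(4+4r/m)$. This is allowed, since $\sum_{r\ge1}(4+4r/m)^{-2}\le m/16$. The inner product with $b_r$ changes by at most $\sqrt{32m\ln(4+4r/m)}$, which is increasing in $m$. Repeat until all coordinates are signs. After $t$ rounds we have $m\le2^{-t}N$, so the total change is at most
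\[
\sum_{t\ge0}\sqrt{32\cdot2^{-t}N\big(t+\ln(4+4r/N)\big)}\le K\omega_N(r).\qedhere
\]
\end{proof}

The next lemma drives a set of random rows to any moderate target, while keeping a list of fixed rows balanced.

\begin{lemma}[Steering]\label{lem:steer}
There is a constant $\kappa\in(0,1)$ with the following property. Fix a finite list $b_1,b_2,\ldots\in[-1,1]^N$. Let $t\le\kappa N$, and let $\Delta\in\reals^{t\times N}$ have independent entries distributed as $(\sigma_1-\sigma_2)/2$. With probability at least $1-Ce^{-cN}$, for every $g\in\reals^t$ with $\|g\|_2\le\kappa N$ there is $\epsilon\in\{\pm1\}^N$ such that
\[
\|\Delta\epsilon-g\|_\infty\le3K\sqrt N\qquad\text{and}\qquad|\langle b_r,\epsilon\rangle|\le3K\omega_N(r)\ \text{ for all }r.
\]
\end{lemma}
\begin{proof}
Let $Q=\{y\in[-1,1]^N:|\langle b_r,y\rangle|\le K\omega_N(r)\text{ for all }r\}$ and $\psi(z)=\max_{y\in Q}\langle y,z\rangle$. Then $\psi$ is a norm, and $\psi\le\|\cdot\|_1$. By Lemma~\ref{lem:round}, the $2^N$ sets $\epsilon+2Q$ cover $[-1,1]^N$. Thus $\vol(Q)\ge2^{-N}$, and (F5) gives $\E\psi(\gamma)\ge c_1N$.

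Choose a constant $L$ with $\E[|\gamma_1|\mathbf 1\{|\gamma_1|>L\}]\le c_1/2$. The function $a\mapsto\E\psi(a_1\sigma_1,\ldots,a_N\sigma_N)$ is convex, and even in each coordinate, so it is nondecreasing in each $|a_j|$. Truncating $\gamma$ at $L$ therefore gives $c_1N\le L\,\E\psi(\sigma)+c_1N/2$. Hence $\E\psi(\sigma)\ge c_1N/(2L)$.

Fix a unit vector $v\in\reals^t$. The coordinates of $\Delta^\top v$ are independent and symmetric, with second moment $1/2$ and fourth moment at most $3/4$. By H\"older's inequality, their mean absolute value is at least $1/3$. Jensen's inequality, applied to their absolute values, gives
\[
c_2N\le\tfrac13\E\psi(\sigma)\le\E\psi(\Delta^\top v)\le N
\]
for a constant $c_2\in(0,1]$. The map $\Delta\mapsto\psi(\Delta^\top v)$ is convex and $\sqrt N$-Lipschitz. By (F6), its value lies in $[c_2N/2,2N]$ except with probability $Ce^{-cN}$.

Take a $(c_2/16)$-net of the unit sphere of size at most $(48/c_2)^t$. If $\kappa$ is small, then with probability $1-Ce^{-cN}$ the last estimate holds on the whole net. By the triangle inequality, $\psi(\Delta^\top v)$ is then at most $4N$ on the sphere, and hence at least $c_2N/4$ on the sphere. This function of $v$ is the support function of the convex set $\Delta Q$. Taking $\kappa\le c_2/4$, we conclude that each $g$ with $\|g\|_2\le\kappa N$ equals $\Delta y$ for some $y\in Q$.

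Round $y$ by Lemma~\ref{lem:round}, listing the rows of $\Delta$ before the vectors $b_r$. The claim follows, because $\omega_N(t)\le2\sqrt N$ and $\omega_N(r+t)\le2\omega_N(r)$.
\end{proof}

\subsection{Long codes}

We first work with two simple classes on a finite domain, and embed them in halfspaces at the end.

Let $X=\{1,2,3,4\}^H$, where $H\ge1$, and let $n=|X|$. View $X$ as the leaves of a complete tree of degree four. We identify each node with the set of leaves under it, so the root is $X$. The parent of $v$ is denoted $\hat v$, with the convention $\hat X=X$. Let $X_0$ be the set of $n/4$ leaves whose last digit is $1$.

We use two lexicographic orders on $X$. In the first, the digits are ordered $1,2,3,4$, and in the second they are ordered $2,1,4,3$. Every node is an interval in both orders. In each order, an internal node has a first child, two \emph{middle} children and a last child. Every child is a middle child in exactly one of the two orders.

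A \emph{threshold at $\tau$} is the function that equals $1$ on $\{x:x\ge\tau\}$, in one of the two orders, and $-1$ elsewhere. Let $\ct$ consist of the thresholds and their negations, which include both constants. Let $\ct^+$ contain in addition the functions that equal $1$ at exactly one point, and their negations.

Let $M$ be a matrix of independent uniform signs, with columns $M^1,\ldots,M^l$ and with rows indexed by a disjoint union $X\cup Y$. Given $h_1,\ldots,h_l:X\to\{\pm1\}$, the \emph{score vector} at $x$ is $s(x)=\sum_jh_j(x)M^j$. A leaf $x\in X_0$ is \emph{won} if $s_x(x)>s_i(x)$ for all $i\in(X_0\cup Y)\setminus\{x\}$.

\begin{theorem}\label{thm:group}
There are constants $C_0,c_0>0$ for which the following is true. Suppose that $|Y|\le\Gamma n$, where $\Gamma\ge1$, and that $q:=\lfloor l/(7n)\rfloor\ge C_0\ln(2\Gamma)$.
\begin{enumerate}
\item One can choose $h_1,\ldots,h_l\in\ct$, as functions of $M$, so that each $x\in X_0$ is won with probability at least $1-e^{-c_0q}$.
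\item With probability at least $1-e^{-c_0q}$, some $h_1,\ldots,h_l\in\ct^+$ win all of $X_0$.
\end{enumerate}
\end{theorem}

We describe the construction, analyze it in three lemmas, and then prove the theorem. Fix a small constant $\beta>0$, and then take $C_0$ large in terms of $\beta$. Constants in $O(\cdot)$ depend on neither, so any term $O(\sqrt{q\ln(2\Gamma)})$ below may be assumed to be at most $\beta q$. The constants $C,c$ may depend on $\beta$, but not on $C_0$. Put
\[
\theta=60\beta q\sqrt n.
\]
This is the score that we aim to give the correct row. For a set $A$ of columns, let $S(A)=\sum_{j\in A}M^j$. For a set $U$ of rows, $\|z\|_U$ is the Euclidean norm of the restriction of $z$ to $U$. Absolute values and the addition of scalars act on vectors coordinatewise.

\paragraph{Halvings.} To \emph{halve} a set $A$ of $2N$ columns, pair them in order of their indices, and put one column of each pair in $A'$ and the other in $A''$. The choice is a vector $\epsilon\in\{\pm1\}^N$. Its \emph{imbalance} is
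\[
\xi=\tfrac12\big(S(A')-S(A'')\big)=\Delta\epsilon,
\]
where the columns of $\Delta$ are the half-differences of the pairs. Thus $S(A')=S(A)/2+\xi$ and $S(A'')=S(A)/2-\xi$.

For a node $v$, list the rows outside $v$ by increasing size of their lowest common ancestor with $v$, with $Y$ last and ties broken in a fixed way. The halving is \emph{balanced outside $v$} if $|\xi_i|\le3K\omega_N(r)$ for the row $i$ in each position $r$. Such a halving always exists, by Lemma~\ref{lem:round}. Note that a row in an ancestor $p$ of $v$ has position at most $|p|$, and that every row has position at most $2\Gamma n$.

To \emph{steer} a balanced halving to $g$ on a set of rows $U$ is to require also that $|\xi_i-g_i|\le3K\sqrt N$ for $i\in U$. If this is impossible, we drop the extra requirement and keep the balance. We always take the lexicographically first admissible $\epsilon$, so the choice depends only on $g$ and on the entries of $A$ in the rows named in the requirements. The halving is \emph{steerable} if both requirements can be met for every $g$ with $\|g\|_U\le\kappa N$.

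\paragraph{Initialization.} Divide the columns into four \emph{families} of size $qn$, a \emph{lifting set} of size $2qn$, and a \emph{reserve} $R$, with $qn\le|R|\le2qn$. Both classes are closed under negation, so we may multiply columns by signs. Using Lemma~\ref{lem:round} and looking only at the rows in $Y$, do so in such a way that
\begin{equation}\label{eq:presign}
|S(A)_i|=O\big(\sqrt{qn\ln(2\Gamma)}\big)\qquad\text{for $i\in Y$, when $A$ is a family or $A=R$.}
\end{equation}
From now on the rows in $Y$ are fixed. The entries in the rows of $X$ are still independent uniform signs.

Halve the lifting set, balanced outside $X$ and steered to $\theta/2$ on $X$. Assign the constant $1$ to the columns of $A'$, and the constant $-1$ to those of $A''$ and of $R$.

\paragraph{Descent.} Two of the families are called \emph{leveling} and two \emph{suppressing}. Each of the two orders is used by one family of each kind. For every family $f$ and node $v$ we define a set $J_v^f$ of $q|v|$ columns, where $J_X^f$ is the whole family. For a leaf $\tau$, the columns in $J_\tau^f$ receive the threshold at $\tau$ in the order of $f$.

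At an internal node $v$, the set $J_v^f$ is distributed among the children by three halvings. Here first, middle and last refer to the order of $f$.
\begin{enumerate}
\item[(a)] Halve $J_v^f$ into an outer half $O_v^f$ and an inner half.
\item[(b)] Halve the inner half between the two middle children.
\item[(c)] Halve $O_v^f$, giving $A'$ to the first child and $A''$ to the last child.
\end{enumerate}
Let $J_v=\bigcup_fJ_v^f$. A column outside $J_v$ receives a function that is constant on $v$, and this constant is known once the proper ancestors of $v$ have been processed. Let $z_v$ be the total contribution of these columns to $s(x)$, for $x\in v$. For a child $v$ of $p$,
\begin{equation}\label{eq:z}
z_v=z_p+\sum_f\sum_{v'}\pm S(J_{v'}^f),
\end{equation}
where $v'$ ranges over the three siblings of $v$, and the sign is $+$ exactly when $v'$ precedes $v$ in the order of $f$.

All halvings at $v$ are balanced outside $v$ for a leveling family, and outside $\hat v$ for a suppressing family. We first perform (a) and (b) for all four families. This divides $J_v$ into twelve sets, three per family. Denote their collection by $\mathcal A_v$, and put
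\[
B_v=|z_v-\theta|+\sum_{A\in\mathcal A_v}|S(A)|.
\]
We then perform (c), steering it
\begin{align*}
&\text{to }(\theta-z_v)/2\text{ on the rows of the two middle children,}&&\text{if $f$ is leveling;}\\
&\text{to }-\big(B_v+30\beta q\sqrt{|v|}\big)\text{ on the rows of }\hat v\setminus v,&&\text{if $f$ is suppressing.}
\end{align*}
This completes the choice of $h_1,\ldots,h_l\in\ct$.

\paragraph{Analysis.} For an internal node $p$, let $\cf_p$ be the $\sigma$-field generated by the halvings at the proper ancestors of $p$ and by the entries of $M$ outside $p\times J_p$.

\begin{lemma}\label{lem:fresh}
Given $\cf_p$, the entries in $p\times J_p$ are independent uniform signs.
\end{lemma}
\begin{proof}
Process only the proper ancestors $u$ of $p$, from the root down, exposing entries as they are needed. The halvings at $u$ do not depend on halvings at nodes off this path. They need only three kinds of entries: those in rows outside $u$; those in columns outside $J_u$, to compute $z_u$; and, for each leveling $f$, those with a column in $O_u^f$ and a row in a middle child of $u$.

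The first two kinds avoid $p\times J_p$, since $p\subset u$ and $J_p\subset J_u$. So does the third. Indeed, if $p$ lies in a middle child for $f$, then $J_p$ is disjoint from $O_u^f$. Otherwise $p$ is disjoint from the exposed rows.

The exposed entries determine the halvings, and hence $J_p$. Given them, all unexposed entries are independent and uniform. Exposing also the rest of the entries outside $p\times J_p$ proves the claim.
\end{proof}

Call an internal node $p$ \emph{good} if the following two conditions hold, and \emph{bad} otherwise.
\begin{description}
\item[(G1)] The leveling halvings (c) at $p$, and the suppressing halvings (c) at the internal children of $p$, are steerable.
\item[(G2)] We have $\|S(A)\|_v\le\beta q|p|$ for every child $v$ of $p$ and every set $A$ that is produced by a halving at $p$, or by a suppressing halving (a) or (b) at a child of $p$. We exempt the pairs $(A,v)$ in which $A$ is produced by a leveling halving (c) at $p$ and $v$ is a middle child for that family.
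\end{description}
Let $\ce$ be the event that the halving of the lifting set is steerable and that $\|S(R)\|_X\le\beta qn$.

\begin{lemma}\label{lem:good}
An internal node $p$ is bad with probability at most $Ce^{-cq|p|}$, and $\Pr[\ce]\ge1-Ce^{-cqn}$.
\end{lemma}
\begin{proof}
Condition on $\cf_p$. The following halvings read only rows outside $p$, and are therefore determined: all halvings at $p$ except the leveling halvings (c), and the suppressing halvings (a) and (b) at the children of $p$.

So each halving in (G1) acts on a determined subset of $J_p$, with $N\ge q|p|/16$ pairs. It is balanced on the rows outside $p$, which are determined, and is steered on at most $|p|$ rows inside $p$. By Lemma~\ref{lem:fresh}, Lemma~\ref{lem:steer} applies. Its conclusion covers all targets at once, so it does not matter that the actual target may depend on the random entries.

A sum $V$ of at most $m$ independent signs satisfies $\E e^{V^2/(4m)}\le\sqrt2$. By Markov's inequality, a vector of at most $|p|$ independent sums of at most $2q|p|$ signs has norm above $\beta q|p|$ with probability at most
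\[
2^{|p|}e^{-\beta^2q|p|/8}\le e^{-cq|p|}.
\]
This applies to each pair in (G2) whose set $A$ is determined. In the remaining pairs, $A$ comes from a leveling halving (c) and $v$ is the first or last child. Conditioning further on the rows of the two middle children determines $A$ and leaves $v\times J_p$ unexposed, so the same bound applies. There are $O(1)$ conditions in total. The two conditions in $\ce$ are handled in the same way.
\end{proof}

Call a node \emph{clean} if $\ce$ holds and all its proper ancestors are good. The next lemma is deterministic.

\begin{lemma}\label{lem:clean}
Let $v$ be clean.
\begin{enumerate}
\item $\|z_v-\theta\|_v\le41\beta q|v|$.
\item Suppose that $v$ is internal and $x\in v$. Let $i\in\hat v\setminus v$, or let $i\in Y$ if $v$ is the root. Then $s_i(x)\le\theta-30\beta q\sqrt{|v|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} The target of the lifting set has norm $30\beta qn\le\kappa qn$, so its steering succeeds. If $\xi$ is its imbalance, then $z_X=2\xi-S(R)$. Thus $\|z_X-\theta\|_X\le O(\sqrt q\,n)+\beta qn\le2\beta qn$.

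Now let $v$ be a child of $p$. Then $p$ is clean and good. By induction, the leveling targets at $p$ have norm at most $21\beta q|p|\le\kappa q|p|/4$. By (G1), the imbalance of each leveling halving (c) at $p$ satisfies
\begin{equation}\label{eq:level}
2\xi_i=\theta-(z_p)_i+O\big(\sqrt{q|p|}\big)\qquad\text{for $i$ in its middle children.}
\end{equation}
The node $v$ is a middle child for exactly one leveling family. In \eqref{eq:z}, the first and last children contribute $2\xi$ through that family. The other ten terms are covered by (G2). Hence
\[
\|z_v-\theta\|_v\le O(\sqrt q\,|v|)+10\beta q|p|\le41\beta q|v|.
\]

\emph{Part 2.} We first expand the score in terms of imbalances. Each set $A$ that arises in the descent is destined for a fixed set of leaves, with $q$ columns per leaf. Let $w_A(x)\in[-1,1]$ be the average value at $x$ of the thresholds at those leaves, in the order of its family. For each halving, $w_A=(w_{A'}+w_{A''})/2$, and therefore
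\begin{equation}\label{eq:haar}
w_{A'}(x)S(A')+w_{A''}(x)S(A'')=w_A(x)S(A)+\big(w_{A'}(x)-w_{A''}(x)\big)\xi.
\end{equation}
The coefficient of $\xi$ has absolute value at most $2$, and vanishes if the halving is at a node that does not contain $x$. For a halving (c) the coefficient is nonnegative, and it equals $2$ if $x$ is in a middle child.

Suppose that $v$ is the root and $i\in Y$. Every halving is balanced on row $i$. Applying \eqref{eq:haar} from the leaves up, and using \eqref{eq:presign}, we get
\begin{align*}
|s_i(x)|&\le|(z_X)_i|+\sum_f|S(J_X^f)_i|+\sum_{t\ge0}O\Big(\sqrt{qn4^{-t}\ln(2+2\Gamma4^t)}\Big)\\
&=O\big(\sqrt{qn\ln(2\Gamma)}\big).
\end{align*}
This is at most $\beta q\sqrt n$, which proves the claim for the root.

Now let $v$ be a child of $p$. We check that the suppressing targets at $v$ are small. For every family $f$ and child $v'$ of $p$, we have $\|S(J_{v'}^f)\|_p=O(\beta q|p|)$. On the rows that are not exempt this is (G2). On the exempt rows, write $S(J_{v'}^f)=S(O_p^f)/2\pm\xi$, and use (G2), \eqref{eq:level} and part 1 for $p$. By \eqref{eq:z}, it follows that $\|z_v-\theta\|_p=O(\beta q|p|)$.

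Next, let $A\in\mathcal A_v$. If its family is suppressing, then $\|S(A)\|_p=O(\beta q|p|)$ by (G2). If its family $f$ is leveling, then the halvings (a) and (b) at $v$ are balanced outside $v$. So on each row of $p\setminus v$, the vector $S(A)$ is within $O(\sqrt{q|v|})$ of $S(J_v^f)/2$ or of $S(J_v^f)/4$. Altogether, $\|B_v\|_{p\setminus v}=O(\beta q|v|)$. The suppressing targets thus have norm $O(\beta q|v|)$, which is at most $\kappa q|v|/4$ when $\beta$ is small. By (G1), both steerings succeed.

Fix $i\in p\setminus v$. Let $\xi^f$ be the imbalance of halving (c) at $v$ for family $f$, and let $\mu_f\in[0,2]$ be its coefficient in \eqref{eq:haar}. All halvings at proper descendants of $v$ are balanced on row $i$, whose position is at most $4|v|$. Their total contribution to $s_i(x)$ is at most
\[
\sum_{t\ge1}O\Big(\sqrt{q|v|4^{-t}\ln(2+4^{t+1})}\Big)=O\big(\sqrt{q|v|}\big)
\]
in absolute value. Therefore
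\[
s_i(x)=(z_v)_i+\sum_{A\in\mathcal A_v}w_A(x)S(A)_i+\sum_f\mu_f\xi_i^f+O\big(\sqrt{q|v|}\big).
\]
The first two terms add up to at most $\theta+(B_v)_i$. For leveling $f$, balance gives $\xi_i^f=O(\sqrt{q|v|})$. The coefficients of the two suppressing families add up to at least $2$, because $x$ lies in a middle child in one of the orders. Hence
\[
s_i(x)\le\theta+(B_v)_i-2\big((B_v)_i+30\beta q\sqrt{|v|}\big)+O\big(\sqrt{q|v|}\big)\le\theta-30\beta q\sqrt{|v|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
For a leaf $x$ and a row $i\ne x$, let $v(x,i)$ be the largest node that contains $x$ and not $i$. For $i\in Y$ this is the root.

\emph{Part 1.} Let $x\in X_0$ be clean. We have $s(x)=z_x+\sum_fS(J_x^f)$. The pairs $(J_x^f,x)$ are not exempt in (G2) for the parent of $x$, which has size $4$. By Lemma~\ref{lem:clean},
\[
s_x(x)\ge\theta-41\beta q-16\beta q=\theta-57\beta q.
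\]
Any other $i\in X_0\cup Y$ lies outside the parent of $x$, so $v(x,i)$ is a clean internal node. By Lemma~\ref{lem:clean}, $s_i(x)\le\theta-60\beta q$. Thus $x$ is won. By Lemma~\ref{lem:good}, $x$ fails to be clean with probability at most $\sum_{t\ge1}Ce^{-cq4^t}\le e^{-c_0q}$.

\emph{Part 2.} We use the reserve to repair the remaining leaves. On $\ce$, let
\[
W=\sum_{x\in X_0}\ \sum_{i\in(X_0\cup Y)\setminus\{x\}}\max\{0,\,s_i(x)-s_x(x)+1\},
\]
and let $W=0$ outside $\ce$. Scores are integers, so clean leaves contribute nothing.

Suppose that $\ce$ holds and $x$ is not clean. Let $p$ be the highest bad node above $x$, so that $p$ is clean. For $i\in p$, Lemma~\ref{lem:clean} gives
\[
|s_i(x)-\theta|\le41\beta q|p|+|J_p|\le5q|p|.
\]
For $i\notin p$, the node $v=v(x,i)$ contains $p$ and is clean, so $s_i(x)\le\theta-30\beta q\sqrt{|v|}$. It follows that each term of $x$ in $W$ is at most $11q|p|$. It also follows that a row $i\notin p$ contributes only if $|v|\le|p|^2/\beta^2$. At most $3\Gamma|v|$ rows share a given $v$, so $x$ has at most $C\Gamma|p|^2$ nonzero terms. Summing over $x\in p$ and over $p$, Lemma~\ref{lem:good} gives
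\[
\E W\le\sum_{t\ge1}\frac n{4^t}\cdot C\Gamma q\,4^{4t}e^{-cq4^t}\le ne^{-cq},
\]
where the last step uses $q\ge C_0\ln(2\Gamma)$. So $W\le n$ except with probability $e^{-cq}$.

For $x\in X_0$ and a row $i\ne x$, call $j\in R$ \emph{useful} for $(x,i)$ if $M_{xj}=1$ and $M_{ij}=-1$. By \eqref{eq:presign}, each row in $Y$ has at least $|R|/3$ negative entries in $R$. So for every pair, the number of useful columns is binomial with mean at least $qn/6$. By Chernoff's bound, all pairs have at least $n$ useful columns, except with probability $2\Gamma n^2e^{-cqn}$.

With probability at least $1-e^{-c_0q}$, this event, the event $\ce$ and the event $W\le n$ all hold. We can then greedily give each pair $(x,i)$ as many useful columns as its term in $W$, using no column twice. In each such column $j$, replace the constant $-1$ by the function that equals $1$ only at $x$. This adds $2M^j$ to $s(x)$ and changes no other score vector. It increases $s_x(x)-s_i(x)$ by $4$. Since $M_{xj}=1$, it does not decrease $s_x(x)-s_{i'}(x)$ for any $i'$. After all the replacements, every $x\in X_0$ is won.
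\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, parts 2 and 3]
Let $G=\max\{1,\lfloor(d+1)/4\rfloor\}$, so that $d/6\le G\le d/2$. Let $n\ge4$ be a power of $4$, and let $r_1(x),r_2(x)$ be the ranks of $x\in X$ in the two orders. Every function in $\ct^+$ is the sign of a linear form in
\[
\iota(x)=\big(1,\,r_1(x),\,r_2(x),\,r_1(x)^2\big)
\]
that does not vanish on $X$. For the function that equals $1$ only at $\tau$, take $\frac12-(r_1(x)-r_1(\tau))^2$.

For $d\ge3$, embed $G$ copies of $X$ in $\reals^{4G}$, applying $\iota$ to each copy in its own block of four coordinates. All the images lie in the hyperplane on which the first coordinates of the blocks sum to $1$. This hyperplane has dimension $4G-1\le d$, and we identify it with an affine subspace of $\reals^d$. A single halfspace can then realize any choice of one function from $\ct^+$ on each copy. For $d=2$ we have $G=1$, and the map $x\mapsto(r_1(x),r_2(x))$ does the same for $\ct$.

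Place $\min\{k,Gn/4\}$ labels at distinct points of the copies of $X_0$, and any remaining labels at other distinct points. This defines $\cd$. Condition on $\lambda$ and consider one copy. Index the row of each of its labels by the corresponding element of $X_0$. Give the other elements of $X$ auxiliary independent random rows, and let $Y$ consist of all other rows of $M$. Theorem~\ref{thm:group} applies with $\Gamma=1+k/n$, provided that $q\ge C_0\ln(2\Gamma)$. A labeled point that is won is classified correctly. The auxiliary rows serve only to select a predictor from $\cw_M$, so the resulting bounds are bounds on the approximation error of $\cw_M$.

For part 2, take $n\in[4k/G,16k/G)$. Then all labels are placed in the copies, and $\Gamma\le d$. When $\rho$ exceeds a large constant,
\[
q\ge\frac{dl}{700k}=\frac{\rho\ln d}{700}\ge C_0\ln(2\Gamma).
\]
By the first part of Theorem~\ref{thm:group}, $\E\Err^*_\cd(\cw_M)\le e^{-c_0q}$. For $d\ge3$, its second part and a union bound over the copies show that the approximation error is zero, except with probability $Ge^{-c_0q}\le e^{-cdl/k}$.

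For part 3, let $\Lambda=\ln(2+k/l)$, which is at least $1$ since $\rho\le1$. For a large constant $C_1$, take
\[
\frac l{4C_1\Lambda}<n\le\frac l{C_1\Lambda}.
\]
The assumption $l\ge C\ln k$ ensures that $n\ge4$. We have $q\ge C_1\Lambda/8$ and $\ln(2\Gamma)\le\ln(8C_1)+2\Lambda$. So for $C_1$ large enough, Theorem~\ref{thm:group} applies, and each label placed in a copy is won with probability at least $1/2$. Therefore
\[
\E\Acc_\cd(\cw_M)\ge\frac12\min\Big\{1,\frac{Gn}{4k}\Big\}\ge c\min\Big\{1,\frac{\rho\ln d}{\Lambda}\Big\}.
\]
Finally, $\Lambda=\ln\big(2+\frac d{\rho\ln d}\big)\le C\ln(d)\ln(e/\rho)$, which gives the claim.
\end{proof}

\end{document}
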